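\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\derives}{\mathrel{\mathtt{:\!-}}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\p}{\mathcal{P}}
\newcommand{\Ppm}{\mathcal{P}_{pm}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\DMS}{\ensuremath{\mathtt{DMS}}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\per}{\mathrm{per}}

\begin{document}
\pagestyle{plain}

\title{Lower Bounds on Pruning the Answer Sets\\ of Super-Consistent Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dynamic Magic Sets (\DMS) preserve the query answers of super-consistent programs and may reduce their number of answer sets exponentially. Alviano and Faber, who proved correctness for this class, anticipated a trade-off between the size of the ground program and the pruning obtained. We ask how much any rewriting with the guarantees of \DMS\ can prune, if it is free to introduce new predicates.

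We give a super-consistent normal program for bipartite matching that has $n!$ answer sets on $K_{n,n}$, all agreeing on the query. Every brave-equivalent function-free program without built-ins, disjunctive or not, keeps at least $n!/2^{O(n)}$ answer sets.

Our main result concerns normal ground programs tailored to the domain. We require them to preserve both brave and cautious answers also when instances of the query are supplied as facts, as \DMS\ does. With ground size $S$, between a fixed polynomial and $2^n$, the least achievable worst-case number of answer sets is then $n!/(\log S)^{\Theta(n)}$. Under the same requirement, odd-cycle-free normal programs exist but need size $2^{\Omega(n^{1/3}/\log n)}$, while super-consistent ones have polynomial size. No complexity-theoretic assumption is used.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Answer Set Programming (ASP), a query is answered with respect to all answer sets of a program, although many of them may differ only in ways that do not affect the answer. Dynamic Magic Sets (\DMS) \cite{afgl} remove some of this redundancy. They rewrite the program so that a choice is made only if earlier choices have left it relevant. Alviano and Faber \cite{af} proved the rewriting correct for \emph{super-consistent} programs, those which have an answer set whatever facts are added.

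The effect can be large. On a chain of $n$ edges, the \emph{Related} program of \cite{af} has $2^n$ answer sets, and its rewriting for the query connecting the two ends has $n+1$. The price is a ground program containing additional atoms, and the conclusion of \cite{af} predicts that ground size and pruning will have to be traded against each other.

It is easy to write a program on which \DMS\ prunes nothing, but this leaves open whether a better rewriting would succeed. We therefore bound the number of answer sets of all rewritings that satisfy the same semantic guarantees, with no assumption on how they are obtained. Our queries are computable in polynomial time, so the bounds do not stem from computational hardness. The contributions are as follows.

\begin{itemize}
\item We define a super-consistent normal program $\Ppm$ whose answer sets correspond to the maximum matchings of a bipartite graph. On $K_{n,n}$ it has $n!$ answer sets. Every function-free program without built-ins that is brave-equivalent to it, in the sense of \cite{af}, has at least $n!/2^{O(n)}$ (Theorem~\ref{thm:nonground}).

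\item We determine the trade-off for normal ground programs that may depend arbitrarily on the domain. They must preserve brave and cautious answers also when instances of the query are given as facts, a guarantee that we verify for \DMS. On each graph with a perfect matching, ground size $S$ reduces the number of answer sets by a factor of at most $(c\log S\log\log S)^{3n}$, for a constant $c$ (Theorem~\ref{thm:lower}). Conversely, for $S$ between a fixed polynomial and $2^n$, the worst case can be reduced by a factor $(\Omega(\log S))^n$ (Theorem~\ref{thm:upper}). In particular, even size $2^{n^{o(1)}}$ leaves $(n!)^{1-o(1)}$ answer sets.

\item In the same setting, super-consistent normal programs are exponentially more succinct than odd-cycle-free normal programs, even if the latter may use auxiliary atoms and any number of answer sets (Theorem~\ref{thm:odd}).
\end{itemize}

The trade-off rests on a counting version of the monotone circuit lower bound for matching of Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov \cite{cgrss}. We show that a monotone circuit with $s\ge 4$ gates that accepts only graphs with a perfect matching accepts at most $(\log s)^{O(n)}$ of the $n!$ perfect matchings.

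\paragraph{Organization.} Section~\ref{sec:prelim} fixes the notions of equivalence, and Section~\ref{sec:program} presents $\Ppm$. Non-ground rewritings are treated in Section~\ref{sec:nonground} and ground ones in Section~\ref{sec:ground}. Section~\ref{sec:conclusion} discusses the scope of the results and earlier work.

\section{Preliminaries}\label{sec:prelim}

We recall the setting of \cite{af} and then record a slightly stronger guarantee of \DMS. Logarithms are to base 2.

\subsection{Programs and Queries}

A \emph{program} is a finite set of function-free rules
\[
p_1\vee\dots\vee p_h \derives q_1,\dots,q_j,\ \naf q_{j+1},\dots,\naf q_m
\]
with $h\ge1$, in which every variable occurs in one of the atoms $q_1,\dots,q_j$. There are no built-in predicates. A program is \emph{normal} if $h=1$ in every rule, and \emph{positive} if it has no negation. A predicate defined by facts only is an \emph{EDB predicate}. We identify sets of ground atoms with sets of facts. The \emph{size} of a ground program is its number of atom occurrences.

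The \emph{reduct} $\p^M$ of $\p$ with respect to a set $M$ of ground atoms arises by instantiating $\p$ over its constants, dropping the rules that negate an atom of $M$, and erasing the remaining negative literals. The set $M$ is an \emph{answer set}, written $M\in\AS(\p)$, if it is a minimal model of $\p^M$. The definition immediately gives
\begin{equation}\label{eq:cut}
M\in\AS(\p)\ \text{ and }\ \F\subseteq M \quad\Longrightarrow\quad M\in\AS(\p\cup\F).
\end{equation}
A program $\p$ is \emph{super-consistent} if $\AS(\p\cup\F)\neq\emptyset$ for all sets $\F$ of facts, over any predicates. It is \emph{odd-cycle-free} if no cycle in its dependency graph has an odd number of negative edges. For ground programs we take the dependency graph on atoms. Odd-cycle-free normal programs have an answer set \cite{fages}.

A \emph{query} $\Q$ is an atom. Its \emph{brave} (\emph{cautious}) \emph{answers} are its ground instances that belong to some (every) answer set. A program $\R$ is \emph{brave-equivalent} to $\p$ for $\Q$ if $\R\cup\F$ and $\p\cup\F$ have the same brave answers for every set $\F$ of facts over the EDB predicates of $\p$. \emph{Cautious equivalence} is defined in the same way.

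\begin{theorem}[\cite{af}]\label{thm:af}
If $\p$ is super-consistent, then $\DMS(\Q,\p)$ is both brave-equivalent and cautious-equivalent to $\p$ for $\Q$.
\end{theorem}

We need few details of the rewriting. It adds a fact, the \emph{seed}, which marks the query as relevant. It guards each rule it reaches with magic atoms for the head, and it generates magic rules only for the other non-EDB atoms of that rule. It maps normal programs to normal programs.

\subsection{Open Equivalence}

Some answers to a query may be known in advance and stored with the data. The next notion allows for this. It is a weak form of uniform equivalence \cite{ef}.

\begin{definition}[Open equivalence]
A program $\R$ is \emph{openly equivalent} to $\p$ for $\Q$ if $\R\cup\F$ and $\p\cup\F$ have the same brave answers and the same cautious answers whenever $\F$ consists of EDB facts for $\p$ and ground instances of $\Q$.
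\end{definition}

\begin{proposition}\label{prop:open}
If $\p$ is super-consistent, then $\DMS(\Q,\p)$ is openly equivalent to $\p$ for $\Q$.
\end{proposition}
\begin{proof}
Let $\Q=g(\bar t)$. We may assume that $g$ is not an EDB predicate. Obtain $\p^\circ$ from $\p$ by adding $g(\bar t)\derives g^\circ(\bar t)$, where $g^\circ$ is a new EDB predicate. This rule only copies facts, so $\p^\circ$ is super-consistent.

The new rule generates no magic rules. Hence $\DMS(\Q,\p^\circ)$ consists of $\DMS(\Q,\p)$ and guarded copies of that rule, one of which has the seed as its guard. Giving instances of $g^\circ(\bar t)$ to $\p^\circ$ or $\DMS(\Q,\p^\circ)$ therefore has the same effect as giving the corresponding instances of $g(\bar t)$ to $\p$ or $\DMS(\Q,\p)$, respectively. Now apply Theorem~\ref{thm:af} to $\p^\circ$. \qed
\end{proof}

\section{A Super-Consistent Program for Matching}\label{sec:program}

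A guess-and-check program can have a solution for every intended input and still fail to be super-consistent, because facts on auxiliary predicates can force a wrong guess. We repair this with a switch. Related embeddings into super-consistent programs appear in \cite{afw}.

Let $\Pi$ be an odd-cycle-free normal program with a nullary predicate $\mathtt{bad}$, and let $V$ be a set of predicates not containing $\mathtt{bad}$. The program $\Pi^{V}$ uses two new atoms $\mathtt{run}$ and $\mathtt{stop}$. It is obtained by adding $\mathtt{run}$ to the body of every rule of $\Pi$ and then adding
\[
\mathtt{run}\derives\naf\mathtt{stop}.\qquad
\mathtt{stop}\derives\mathtt{run},\mathtt{bad}.\qquad
\mathtt{stop}\derives p(\bar X),\ \naf\mathtt{run}.
\]
There is one rule of the last kind for each predicate $p\notin V$ of $\Pi$, with $\bar X$ a tuple of distinct variables.

\begin{lemma}\label{lem:switch}
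For every set $\F$ of facts over $V$,
\[
\AS(\Pi^V\cup\F)=\{M\cup\{\mathtt{run}\}\mid M\in\AS(\Pi\cup\F),\ \mathtt{bad}\notin M\}.
\]
If this set is nonempty for every such $\F$, then $\Pi^V$ is super-consistent.
\end{lemma}
\begin{proof}
Let $\F$ be over $V$. An answer set without $\mathtt{run}$ would have to contain $\mathtt{stop}$. But no rule stemming from $\Pi$ fires without $\mathtt{run}$, so $\mathtt{stop}$ cannot be derived. Thus every answer set contains $\mathtt{run}$, whose derivation requires $\mathtt{stop}$, and hence $\mathtt{bad}$, to be false. When $\mathtt{stop}$ is false, $\mathtt{run}$ is a fact of the reduct and the guarded rules act as those of $\Pi$. This gives the equality.

Now let $\F$ be arbitrary. Facts over predicates not occurring in $\Pi^V$ can be ignored. If $\mathtt{run}\in\F$, the first added rule is redundant and those of the last kind are blocked. What remains is normal and odd-cycle-free, so it has an answer set. If $\mathtt{run}\notin\F$ and $\F$ is not over $V$, then $\F\cup\{\mathtt{stop}\}$ is an answer set. The remaining case is the hypothesis. \qed
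\end{proof}

Let $\Pi$ be the following program, whose only cycles are the even one through $\mathtt{m}$ and $\mathtt{out}$ and the positive one through $\mathtt{alt}$.
\[
\begin{array}{ll}
r_1: & \mathtt{edge(X,Y)\derives arc(X,Y).}\\
r_2: & \mathtt{m(X,Y)\derives left(X),\ right(Y),\ \naf out(X,Y).}\\
r_3: & \mathtt{out(X,Y)\derives left(X),\ right(Y),\ \naf m(X,Y).}\\
r_4,r_5: & \mathtt{ml(X)\derives m(X,Y).\qquad mr(Y)\derives m(X,Y).}\\
r_6,r_7: & \mathtt{gap\derives left(X),\ \naf ml(X).\qquad gap\derives right(Y),\ \naf mr(Y).}\\
r_8: & \mathtt{pm\derives \naf gap.}\\
r_9: & \mathtt{edge(X,Y)\derives pm,\ out(X,Y).}\\
r_{10},r_{11}: & \mathtt{eq(X,X)\derives left(X).\qquad eq(Y,Y)\derives right(Y).}\\
r_{12}: & \mathtt{alt(X)\derives left(X),\ \naf ml(X).}\\
r_{13}: & \mathtt{alt(Z)\derives alt(X),\ edge(X,Y),\ m(Z,Y).}\\
r_{14}: & \mathtt{bad\derives m(X,Y),\ \naf edge(X,Y).}\\
r_{15}: & \mathtt{bad\derives m(X,Y),\ m(X,Z),\ \naf eq(Y,Z).}\\
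r_{16}: & \mathtt{bad\derives m(X,Z),\ m(Y,Z),\ \naf eq(X,Y).}\\
r_{17}: & \mathtt{bad\derives alt(X),\ edge(X,Y),\ right(Y),\ \naf mr(Y).}
\end{array}
\]
We set $\Ppm=\Pi^V$ for $V=\{\mathtt{left},\mathtt{right},\mathtt{arc},\mathtt{edge}\}$. A set $\F$ of facts over $V$ describes a bipartite graph. Its sides $A$ and $B$ are (disjoint copies of) the extensions of $\mathtt{left}$ and $\mathtt{right}$, and its edges are the pairs in $A\times B$ listed by $\mathtt{arc}$ or $\mathtt{edge}$.

\begin{proposition}\label{prop:program}
The program $\Ppm$ is normal and super-consistent. If $\F$ over $V$ describes the graph $G$, then the answer sets of $\Ppm\cup\F$ correspond bijectively to the maximum matchings of $G$. If $G$ has a perfect matching, each of them contains $\mathtt{pm}$ and all $\mathtt{edge}$ atoms over $A\times B$. Otherwise none contains $\mathtt{pm}$, and in each of them the $\mathtt{edge}$ atoms over $A\times B$ are exactly the edges of $G$.
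\end{proposition}
\begin{proof}
The program $\Pi\cup\F$ has exactly one answer set for each choice $\mu\subseteq A\times B$ of the extension of $\mathtt{m}$. Rule $r_9$ derives no pair in $\mu$, so none of $r_{14}$--$r_{16}$ fires if and only if $\mu$ is a matching of $G$.

If this matching is perfect, then $\mathtt{pm}$ holds, $r_9$ derives all other pairs, and $r_{17}$ does not fire. If it is not perfect, then $\mathtt{pm}$ is false and $r_9$ derives nothing. In this case $\mathtt{alt}$ collects the left vertices reachable by alternating paths from unmatched left vertices, so $r_{17}$ fires exactly if $\mu$ has an augmenting path.

By Berge's lemma, $\mathtt{bad}$ is false exactly if $\mu$ is a maximum matching. One always exists, and Lemma~\ref{lem:switch} applies. \qed
\end{proof}

\section{Non-Ground Rewritings}\label{sec:nonground}

In this section $\R$ is any program, possibly disjunctive, that is brave-equivalent to $\Ppm$ for the query $\mathtt{pm}$. Only EDB facts are used. Let $k\ge1$ bound the arities in $\R$ and the number of variables in each of its rules.

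For disjoint nonempty sets $A,B$ of constants not occurring in $\R$, let $\F_{A,B}$ describe the complete bipartite graph on $A$ and $B$ by $\mathtt{left}$, $\mathtt{right}$ and $\mathtt{arc}$ facts. By Proposition~\ref{prop:program}, some answer set of $\R\cup\F_{A,B}$ contains $\mathtt{pm}$ if and only if $|A|=|B|$. We first show that such an answer set must break most symmetries of the input.

\begin{lemma}\label{lem:stretch}
Let $\mathtt{pm}\in M\in\AS(\R\cup\F_{A,B})$, and let $\Delta$ be a subset of $A$ or of $B$ such that every permutation of $\Delta$ preserves $M$. Then $|\Delta|<k$.
\end{lemma}
\begin{proof}
Suppose that $|\Delta|\ge k$ and, by symmetry, $\Delta\subseteq A$. Take a new constant $a^*$, put $\Delta^*=\Delta\cup\{a^*\}$, and let $\R^*$ be the instantiation of $\R\cup\F_{A\cup\{a^*\},B}$. Every ground atom, and every rule of $\R^*$, mentions at most $k$ elements of $\Delta^*$ and so avoids some $d\in\Delta^*$. Let $\R^*_d$ consist of the rules avoiding $d$, and let $\varphi_d$ rename $a^*$ to $d$. Then $\varphi_d$ is an isomorphism from $\R^*_d$ onto the instantiation of $\R\cup\F_{A,B}$.

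Put an atom $p$ into $M^*$ if $\varphi_d(p)\in M$, where $d\in\Delta^*$ is avoided by $p$. The choice of $d$ does not matter. If $a^*$ does not occur in $p$, then $\varphi_d(p)=p$. If it does, two choices $d,d'$ both lie in $\Delta$, and their transposition maps $\varphi_d(p)$ to $\varphi_{d'}(p)$.

Consequently, for every $d$, the atoms of $M^*$ avoiding $d$ form an answer set $M^*_d$ of $\R^*_d$. In particular, $M^*$ is a model of $\R^*$ and thus of its reduct. Suppose that $N\subsetneq M^*$ is also a model of this reduct. Choose $p\in M^*\setminus N$ and $d\in\Delta^*$ avoided by $p$. The atoms of $N$ avoiding $d$ form a model of the reduct of $\R^*_d$ with respect to $M^*_d$, and this model is strictly contained in $M^*_d$, which is impossible.

Hence $M^*$ is an answer set of $\R^*$. It contains $\mathtt{pm}$, although the sides now have different sizes, a contradiction. \qed
\end{proof}

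\begin{theorem}\label{thm:nonground}
Let $\R$ be a program (function-free and without built-ins) that is brave-equivalent to $\Ppm$ for $\mathtt{pm}$, and let $k$ be as above. If $|A|=|B|=n$, then $\Ppm\cup\F_{A,B}$ has $n!$ answer sets, and
\[
|\AS(\R\cup\F_{A,B})|\ \ge\ \frac{n!}{(2k+2)^{2n}}.
\]
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:program}. The group $\Sym(A)\times\Sym(B)$ permutes the answer sets of $\R\cup\F_{A,B}$. Let $H$ be the stabilizer of an answer set $M$ containing $\mathtt{pm}$. There are at least $(n!)^2/|H|$ answer sets, so it suffices to bound $|H|$.

Join two constants if some 3-cycle in $H$ moves both. Each connected component $\Delta$ lies within one side. Moreover, $H$ contains all even permutations of $\Delta$, since 3-cycles with connected supports generate the alternating group. If $|\Delta|\ge k+2$, then on any given atom every permutation of $\Delta$ agrees with an even one: compose it, if necessary, with a transposition of two constants absent from the atom. All permutations of $\Delta$ would then preserve $M$, contrary to Lemma~\ref{lem:stretch}.

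So we can color $A\cup B$ with $k+1$ colors, injectively on each component. The subgroup $H_0$ of $H$ preserving the coloring has index at most $(k+1)^{2n}$ and contains no 3-cycle.

We finish with Bochert's classical argument (see \cite[Section~3.3]{dm}). Let $Z$ be a smallest set of constants that is fixed pointwise by no nonidentity element of $H_0$. Suppose that $|Z|>n$. The complement of $Z$ is then smaller than $Z$, so some $g\in H_0\setminus\{1\}$ moves only points of $Z$. Let $z$ be one of the points it moves. By minimality, some $h\in H_0\setminus\{1\}$ fixes $Z\setminus\{z\}$ pointwise, and $h$ must move $z$. The supports of $g$ and $h$ meet exactly in $z$, so their commutator is a 3-cycle, a contradiction.

Thus $|Z|\le n$. Elements of $H_0$ are determined by their values on $Z$, which gives $|H_0|\le(2n)!/n!\le4^n n!$ and $|H|\le(2k+2)^{2n}n!$. \qed
\end{proof}

\section{Ground Size Versus Answer Sets}\label{sec:ground}

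A system can escape Theorem~\ref{thm:nonground} by ordering the constants, or by producing a different program for each domain. We now allow both and ask what a ground program of a given size can achieve.

Fix constants $a_1,\dots,a_n,b_1,\dots,b_n$ with $n\ge2$, and let $E_n$ be the set of atoms $\mathtt{edge}(a_i,b_j)$. We regard subsets $G\subseteq E_n$ as subgraphs of $K_{n,n}$ and write $\per(G)$ for the number of perfect matchings of $G$. Put $\cl(G)=E_n$ if $\per(G)>0$, and $\cl(G)=G$ otherwise.

\begin{definition}[Encoding]
An \emph{$n$-encoding} is a ground program $\R$, with arbitrary auxiliary atoms, such that for every $G\subseteq E_n$ the program $\R\cup G$ has an answer set, and each of its answer sets $M$ satisfies $M\cap E_n=\cl(G)$.
\end{definition}

\begin{example}\label{ex:enc}
Let $D_n$ consist of the facts $\mathtt{left}(a_i)$ and $\mathtt{right}(b_j)$, and let $\Q=\mathtt{edge(X,Y)}$. By Proposition~\ref{prop:program}, the brave and the cautious answers of $\Ppm\cup D_n\cup G$ both equal $\cl(G)$. If $G$ has a perfect matching, there are $\per(G)$ answer sets.

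Let $\R$ be openly equivalent to $\Ppm$ for $\Q$. The brave and cautious answers of $\R\cup D_n\cup G$ coincide, so this program has answer sets and they all agree on $\Q$. Hence the instantiation of $\R\cup D_n$ is an $n$-encoding, and its size is $n^{O(1)}$. By Proposition~\ref{prop:open}, this applies to the normal program $\DMS(\Q,\Ppm)$. \qed
\end{example}

\subsection{From Answer Sets to Monotone Circuits}

A \emph{monotone circuit} over $E_n$ has binary AND and OR gates, whose inputs may also be elements of $E_n$ or the constants 0 and 1. We call it \emph{sound} if every graph it accepts has a perfect matching.

\begin{lemma}\label{lem:circuit}
Let $\R$ be a normal $n$-encoding of size $S$. Then $S\ge n^2$, and for every $M\in\AS(\R\cup E_n)$ there is a sound monotone circuit $C_M$ with at most $2S^2$ gates that accepts $G\subseteq E_n$ if and only if $M\in\AS(\R\cup G)$.
\end{lemma}
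\begin{proof}
Each atom of $E_n$ has to be derived from a perfect matching that omits it, so it occurs in $\R$. Thus $S\ge n^2$, and all atoms of $M$ occur in $\R$.

The least model of the Horn program $\R^M\cup G$ is contained in that of $\R^M\cup E_n$, which is $M$. So $M\in\AS(\R\cup G)$ exactly if forward chaining with $\R^M$ derives all of $M$ from $G$. Forward chaining needs at most $S$ rounds. Each round takes at most $S$ monotone gates, and so does the final conjunction over $M$.

If the resulting circuit accepts $G$, then $\cl(G)=M\cap E_n=E_n$, so $G$ has a perfect matching. \qed
\end{proof}

\subsection{Small Sound Circuits Accept Few Matchings}

We use the following result. Color the vertices of $K_{m,m}$ with 0 and 1, uniformly at random subject to the total number of 1s being odd. Let $\Gamma$ be the graph of monochromatic edges. The two sides have different numbers of 1s, so $\Gamma$ has no perfect matching. A family of at least two matchings with intersection $K$ is an \emph{$\varepsilon$-sunflower} with \emph{core} $K$ if, with probability at least $1-\varepsilon$, some member $U$ satisfies $U\setminus K\subseteq\Gamma$.

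\begin{lemma}[{\cite[Lemma~2]{cgrss}}]\label{lem:sunflower}
There is a constant $c_0$ such that, for all $m,\ell\ge1$ and $0<\varepsilon<1/2$, every family of at least $(c_0\,\ell\log^2(\ell/\varepsilon))^\ell$ matchings of size $\ell$ in $K_{m,m}$ contains an $\varepsilon$-sunflower.
\end{lemma}

The next proof uses Razborov's approximation method \cite{razborov} in the form given in \cite{cgrss}, with two changes. Our circuit may accept only a tiny fraction of the perfect matchings, so we first restrict it until the accepted ones are evenly spread, a standard step in sunflower arguments \cite{alwz}. We also choose all error parameters independently of $n$.

\begin{lemma}\label{lem:few}
There is a constant $w_0$ such that, for all integers $w\ge w_0$, a sound monotone circuit over $E_n$ with at most $2^w$ gates accepts at most $\bigl(4(w\log w)^3\bigr)^n$ perfect matchings.
\end{lemma}
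\begin{proof}
Set
\[
\rho=(w\log w)^3,\qquad \kappa=4\rho,\qquad N=4\rho^{2w},\qquad \varepsilon=2^{-w-1}/N .
\]
Since $\log(2w/\varepsilon)=O(w\log w)$, we can choose $w_0\ge2$ so that for $w\ge w_0$
\begin{equation}\label{eq:rho}
c_0\,\ell\log^2(\ell/\varepsilon)\le\rho\qquad(1\le\ell\le2w).
\end{equation}
Suppose that the circuit accepts more than $\kappa^n$ perfect matchings.

\smallskip\noindent\textbf{(1) Restriction.}
For a matching $T$, let $\mathcal A_T$ be the set of accepted perfect matchings containing $T$. Choose an inclusion-maximal $T$ with $|\mathcal A_T|>\kappa^{n-|T|}$. The empty matching has this property and no perfect matching does, so $T$ exists and $m=n-|T|\ge1$.

Set the edges of $T$ to 1, and all other edges touching a vertex of $T$ to 0. This gives a sound circuit $C$ on the remaining $K_{m,m}$, which therefore always rejects $\Gamma$. Let $\pi$ be obtained by removing $T$ from a uniformly random member of $\mathcal A_T$. Then $C$ always accepts $\pi$. By maximality of $T$, every nonempty matching $U$ in $K_{m,m}$ satisfies
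\begin{equation}\label{eq:spread}
\Pr[U\subseteq\pi]=\frac{|\mathcal A_{T\cup U}|}{|\mathcal A_T|}\le\kappa^{-|U|}.
\end{equation}

\smallskip\noindent\textbf{(2) Approximation.}
A family of matchings \emph{accepts} a graph if the graph contains one of its members. The family is \emph{thin} if, for each $\ell\ge0$, it has at most $\rho^\ell$ members of size $\ell$. To every node of $C$ we assign a thin family whose members have at most $w$ edges. Such a family has at most $2\rho^w$ members.

An input edge $x$ receives $\{\{x\}\}$, and the constants 0 and 1 receive $\emptyset$ and $\{\emptyset\}$. For a gate whose predecessors have families $\mathcal D_1$ and $\mathcal D_2$, proceed in three steps.
\begin{enumerate}
\item[(a)] For an OR gate, form $\mathcal D_1\cup\mathcal D_2$. For an AND gate, form all unions $U_1\cup U_2$ with $U_i\in\mathcal D_i$ that are matchings. In both cases there are at most $N$ members, each of size at most $2w$.
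\item[(b)] While there are more than $\rho^\ell$ members of some size $\ell$, replace an $\varepsilon$-sunflower among them by its core. One exists by Lemma~\ref{lem:sunflower} and \eqref{eq:rho}. Each replacement decreases the number of members, so there are at most $N$ replacements.
\item[(c)] Discard the members with more than $w$ edges.
\end{enumerate}
Let $\mathcal D$ be the family assigned to the output.

\smallskip\noindent\textbf{(3) Errors.}
Say that a gate \emph{gains} a graph if its family accepts the graph although the gate operation, applied to the verdicts of $\mathcal D_1$ and $\mathcal D_2$, rejects it. In the opposite case the gate \emph{loses} the graph. By monotonicity, a graph accepted by $\mathcal D$ and rejected by $C$ is gained at some gate, and a graph accepted by $C$ and rejected by $\mathcal D$ is lost at some gate.

Only step (b) can gain $\Gamma$. A replacement does so only if $\Gamma$ contains the core and no member of the sunflower, which has probability at most $\varepsilon$. Hence $\mathcal D$ accepts $\Gamma$ with probability at most $2^wN\varepsilon=1/2$. In particular, $\emptyset\notin\mathcal D$. Thinness and \eqref{eq:spread} now give
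\[
\Pr[\mathcal D\text{ accepts }\pi]\le\sum_{\ell\ge1}(\rho/\kappa)^\ell=1/3 .
\]
On the other hand, every subset of $\pi$ is a matching, so only step (c) can lose $\pi$. The family is thin at that point, so the probability of a loss at a given gate is at most $\sum_{\ell>w}(\rho/\kappa)^\ell=4^{-w}/3$. Hence $\mathcal D$ accepts $\pi$ with probability at least $1-2^w4^{-w}/3>1/3$, a contradiction. \qed
\end{proof}

\subsection{Trade-Off Results}

Lemmas~\ref{lem:circuit} and \ref{lem:few} limit the number of perfect matchings that one answer set can account for. This gives a lower bound on every input graph.

\begin{theorem}\label{thm:lower}
There is a constant $c$ such that every normal $n$-encoding $\R$ of size $S$ satisfies, for every $G\subseteq E_n$,
\[
|\AS(\R\cup G)|\ \ge\ \frac{\per(G)}{(c\log S\,\log\log S)^{3n}}.
\]
\end{theorem}
\begin{proof}
For each perfect matching $\pi\subseteq G$, choose an answer set $M$ of $\R\cup\pi$. It contains $E_n$, so by \eqref{eq:cut} it is an answer set of both $\R\cup G$ and $\R\cup E_n$. Moreover, the circuit $C_M$ of Lemma~\ref{lem:circuit} accepts $\pi$.

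Apply Lemma~\ref{lem:few} to $C_M$ with $w=\max\{\lceil w_0\rceil,\lceil\log(2S^2)\rceil\}$. It shows that the same $M$ is chosen for at most $(4(w\log w)^3)^n$ matchings. Since $S\ge4$, we have $w\log w=O(\log S\log\log S)$. \qed
\end{proof}

With another constant, the theorem also holds for head-cycle-free disjunctive encodings. Shifting \cite{bd} turns these into normal ones, preserves their answer sets under added facts, and at most squares their size.

For the upper bound we guess only which block of left vertices each right vertex is matched to, and use dynamic programming inside the blocks. We rely on the standard fact that a polynomial-time test on a set of ground atoms can be carried out by polynomially many nonrecursive normal rules, with one new atom for each gate of a Boolean circuit.

\begin{theorem}\label{thm:upper}
For every integer $q$ with $1\le q\le n$, there is a super-consistent normal $n$-encoding $\R$ of size $2^qn^{O(1)}$ such that $|\AS(\R\cup G)|\le n!\,(4/q)^n$ for all $G\subseteq E_n$.
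\end{theorem}
\begin{proof}
Split $\{1,\dots,n\}$ into intervals $I_1,\dots,I_u$ of length $q$, the last one possibly shorter. Guess a Boolean $n\times n$ matrix $z$ by the rules $z_{jk}\derives\naf\bar z_{jk}$ and $\bar z_{jk}\derives\naf z_{jk}$. For each interval $I$, whose elements we denote by $i_1<i_2<\cdots$, add the fact $d_{I,\emptyset}$ and the rules
\[
d_{I,J}\derives d_{I,J\setminus\{j\}},\ z_{jk},\ \mathtt{edge}(a_{i_{|J|}},b_k)
\qquad(j\in J\subseteq I,\ 1\le k\le n).
\]
Add $\mathtt{ok}\derives d_{I_1,I_1},\dots,d_{I_u,I_u}$, and $x\derives\mathtt{ok}$ for every $x\in E_n$. Finally, add a polynomial-size test that derives $\mathtt{bad}$ unless one of the following holds:
\begin{enumerate}
\item[(i)] $z$ is the matrix of a permutation that is increasing on each interval, and $\mathtt{ok}$ is true;
\item[(ii)] $z$ is zero, and the true atoms of $E_n$ contain no perfect matching.
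\end{enumerate}
The resulting program $\Pi_q$ is normal and odd-cycle-free, and has size $2^qn^{O(1)}$. For each $G$, the program $\Pi_q\cup G$ has exactly one answer set for each $z$.

If $z$ is zero, $\mathtt{ok}$ is not derived. Let $z$ be the matrix of a permutation $\sigma$. No edge outside $G$ is derived before $\mathtt{ok}$. By induction on $|J|$, the atom $d_{I,J}$ is derivable from the edges of $G$ exactly if $G$ matches $a_{i_1},\dots,a_{i_{|J|}}$ onto $\{b_{\sigma(j)}\mid j\in J\}$. So $\mathtt{ok}$ holds exactly if, for every interval $I$, the graph $G$ matches $\{a_i\mid i\in I\}$ onto $\{b_{\sigma(j)}\mid j\in I\}$.

If $G$ has no perfect matching, only $z=0$ avoids $\mathtt{bad}$, and no edge is added. If $G$ has one, sorting it within the intervals gives a $z$ satisfying (i), while (ii) fails. In this case all answer sets without $\mathtt{bad}$ contain $E_n$, and there are at most $n!/\prod_I|I|!$ of them. By Lemma~\ref{lem:switch}, $\R=\Pi_q^{\{\mathtt{edge}\}}$ is a super-consistent $n$-encoding.

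For $1\le t\le q$ we have $t!\ge(q/e)^t(t/q)^t\ge(q/e)^te^{-q/e}$, and the last factor is not needed when $t=q$. Hence $\prod_I|I|!\ge(q/e)^ne^{-n/e}\ge(q/4)^n$. \qed
\end{proof}

Let $K(n,S)$ be the minimum of $\max_{G\subseteq E_n}|\AS(\R\cup G)|$ over all normal $n$-encodings $\R$ of size at most $S$. Taking $G=E_n$ in Theorem~\ref{thm:lower} and $q=\lfloor\frac12\log S\rfloor$ in Theorem~\ref{thm:upper} gives the trade-off.

\begin{corollary}\label{cor:tradeoff}
There is a constant $d$ such that, for $n\to\infty$ and $n^d\le S\le2^n$,
\[
\frac{n!}{(\log S)^{(3+o(1))n}}\ \le\ K(n,S)\ \le\ \frac{n!}{(\log S)^{(1-o(1))n}}.
\]
\end{corollary}

\subsection{Encodings without Odd Cycles}

The encodings of Theorem~\ref{thm:upper} contain odd cycles, although no set of facts makes them inconsistent. To see that small normal encodings need such cycles, we use a theorem of Turner \cite{turner}: if an atom $x$ belongs to every answer set of an order-consistent normal program $\R$, then every answer set of $\R\cup\{x\}$ is an answer set of $\R$. A finite ground normal program is order-consistent exactly if it is odd-cycle-free.

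\begin{theorem}\label{thm:odd}
There are super-consistent normal $n$-encodings of size $n^{O(1)}$, and positive normal ones of size $2^{O(n)}$. Every odd-cycle-free normal $n$-encoding has size $2^{\Omega(n^{1/3}/\log n)}$.
\end{theorem}
\begin{proof}
For the first claim, take $q=1$ in Theorem~\ref{thm:upper}. For the second, take $\Pi_n$, replace the guess by the facts $z_{jj}$, and omit the test.

Let $\R$ be an odd-cycle-free normal $n$-encoding of size $S$, and fix an answer set $M$ of $\R\cup E_n$. If $G$ has a perfect matching, every answer set of $\R\cup G$ contains $E_n$. Adding the atoms of $E_n$ one at a time, Turner's theorem and \eqref{eq:cut} give $\AS(\R\cup G)=\AS(\R\cup E_n)$. So the single circuit $C_M$ accepts all $n!$ perfect matchings.

Lemma~\ref{lem:few} now yields $(n/e)^n\le n!\le(c\log S\log\log S)^{3n}$. Thus $\log S\log\log S=\Omega(n^{1/3})$, and the bound follows. \qed
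\end{proof}

\subsection{The Role of the Hypotheses}

Theorem~\ref{thm:lower} assumes that the program is normal and that instances of the query may be given as facts. Neither assumption can be dropped. Part (a) below also shows that Theorem~\ref{thm:nonground} fails for programs that depend on the domain.

\begin{proposition}\label{prop:needed}
For each $n$, there are ground programs of size $n^{O(1)}$ that have exactly one answer set for every input graph $G$, of each of the following kinds:
\begin{enumerate}
\item[(a)] a stratified normal program that reads $G$ from $\mathtt{arc}$ facts and computes $\mathtt{pm}$ and $\cl(G)$;
\item[(b)] a disjunctive $n$-encoding.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) holds because perfect matching is decidable in polynomial time. For (b) we use saturation \cite{eg}. Take the rule $\mathtt{yes}\vee\mathtt{no}$ and, for every $x\in E_n$, the rules
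\[
h_x\vee\bar h_x\derives\mathtt{yes}.\quad
\mathtt{sat}\derives x,\bar h_x.\quad
h_x\derives\mathtt{sat}.\quad
\bar h_x\derives\mathtt{sat}.\quad
x\derives\mathtt{sat}.
\]
Take a polynomial-size circuit for perfect matching with no constants and with negations only at the inputs. Write it as positive rules over the literals $h_x,\bar h_x$, and let its output derive $\mathtt{sat}$.

Together with $G$, this positive program has one minimal model containing $\mathtt{no}$, namely $G\cup\{\mathtt{no}\}$. The least model containing $\mathtt{yes}$ and $\mathtt{sat}$ includes $E_n$. It is minimal exactly if every graph containing $G$ has a perfect matching, that is, if $G$ has one.

Now add a polynomial-size test deriving $\mathtt{bad}$ if $\mathtt{yes}$ holds without $\mathtt{sat}$, or if $\mathtt{no}$ holds and the true edges contain a perfect matching. The rule $f\derives\mathtt{bad},\naf f$, with $f$ new, leaves exactly the required answer set. \qed
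\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have exhibited a super-consistent program whose $n!$ answer sets are redundant for the query, yet cannot be reduced below $(n!)^{1-o(1)}$ in two settings. The first is that of non-ground programs without built-ins, under the equivalence of \cite{af}. The second is that of normal programs of ground size $2^{n^{o(1)}}$, under open equivalence. \DMS\ belongs to both. In the second setting the best pruning factor is $(\log S)^{\Theta(n)}$, which gives a precise form to the trade-off anticipated in \cite{af}. We have not determined the constant in the exponent, which lies between 1 and 3.

These are worst-case statements, and they are compatible with the gains reported in \cite{af,afgl}. They concern the number of answer sets, and hence procedures that visit all of them. They do not bound the running time of a solver that stops at the first witness or learns clauses.

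We close with the relation to earlier work. Alviano, Faber and Woltran \cite{afw} determine the complexity of recognizing propositional super-consistent programs and embed the usual reasoning tasks into this class. Papadimitriou and Yannakakis \cite{py} show that, for normal programs, the absence of odd cycles is the most general structural guarantee of consistency. Theorem~\ref{thm:odd} shows that insisting on this guarantee can cost exponential size, even when a positive encoding exists. In contrast to the succinctness result of Lifschitz and Razborov \cite{lr} for translations into formulas, it allows auxiliary atoms and is unconditional, but it requires correctness under added facts. Kolaitis \cite{kolaitis} and Sacc\`a \cite{sacca} showed that demanding a unique solution or a unique stable model costs expressive power on unordered databases. Theorem~\ref{thm:nonground} is a quantitative bound in that tradition, and it also covers disjunction. Finally, the bound $2^{n^{1/3-o(1)}}$ of \cite{cgrss} is for a single monotone circuit computing perfect matching, and would suffice for Theorem~\ref{thm:odd} in that form. The trade-off requires Lemma~\ref{lem:few}, which also applies when the perfect matchings are distributed among $n^{\Omega(n)}$ circuits.

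\end{document}
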